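# The Value of a Random Bit in Causal Graph Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much randomness an experiment designer needs in order to discover a causal graph quickly. A deterministic designer needs $\lceil\log\omega\rceil$ experiments, where $\omega$ is the size of the largest undirected clique in the essential graph. Hu, Li and Vetta [1] showed that tossing a coin for each of the $n$ variables gives $O(\log\log n)$ experiments in expectation.

We determine the trade-off between these extremes: each random bit halves the number of experiments. On every essential graph, the best worst-case expectation achievable with $b$ bits lies between $2^{-b}\lceil\log\omega\rceil$ and $(1+\varepsilon)2^{-b}\lceil\log\omega\rceil+O(\varepsilon^{-2}\log\log n)$. Thus $\log\log n-\log\log\log n\pm O(1)$ bits are necessary and sufficient for $O(\log\log n)$ experiments.

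We then show that designs that work in two batches, or treat the undirected components separately, need exponentially more bits.

## 1 Introduction

Let $G$ be an unknown directed acyclic graph describing the causal relations among a set $V$ of $n$ variables. Observation identifies only the *essential graph* of $G$, in which some edges are undirected. These edges must be oriented by experiments, each of which is an intervention on a set of variables.

Eberhardt, Glymour and Scheines [2] proved that the worst case requires about $\log n$ experiments. (All logarithms are binary.) Hauser and Bühlmann [3] found the exact deterministic answer for each essential graph. It is $\lceil\log\omega\rceil$, where $\omega$ is the clique number of the undirected part. Eberhardt [4] cast the problem as a game in which the designer may use a mixed strategy. Hu, Li and Vetta [1] showed that the worst-case cost in this game is only $\Theta(\log\log n)$. Later work has traded the number of experiments against other resources. Shanmugam et al. [5] restrict the size of an experiment, and Choo and Shiragur [6] restrict the number of adaptive rounds.

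To our knowledge, the resource responsible for the improvement in [1] has not itself been measured. The design of [1] uses $n$ random bits, and the sampling argument of Newman [7] reduces this to $O(\log n)$. Are that many needed? Is a single coin toss of any use? Questions of this type have been studied for communication protocols [8] and for rumour spreading [9].

### 1.1 Our Results

A designer with $b$ random bits chooses among $2^b$ deterministic designs, all known to the adversary. There is a natural attack: divide the variables into $2^b$ groups, and order the $j$th group so as to defeat the $j$th design. This suggests that $\log n-b$ experiments are needed, so that a bit saves just one experiment.

Our main result is that the attack can be defeated, and that a bit saves half of the experiments. For every essential graph and every $\varepsilon\in(0,1]$, the optimal cost with $b$ bits lies between
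$$\frac{\lceil\log\omega\rceil}{2^b}\qquad\text{and}\qquad(1+\varepsilon)\frac{\lceil\log\omega\rceil}{2^b}+O(\varepsilon^{-2}\log\log n).$$
On a clique, one coin toss therefore lowers the cost from $\lceil\log n\rceil$ to $(\frac12+o(1))\log n$. The $O(\log\log n)$ guarantee of [1] needs only $\log\log n-\log\log\log n+O(1)$ bits, and this is optimal up to the additive constant. These results are proved in Section 3.

Here is the idea. To delay the first design, the adversary must leave a long segment of the causal order on one side of that design's experiment. We let the experiment encode what the first design has learned. The segment then carries information about this knowledge, and the second design can read it, even though the first design is never run. The information is enough to remove the obstacle prepared for the second design.

Our second result, in Section 4, is that the natural attack does succeed against two classes of designs. The first class consists of designs that perform two batches of experiments, such as the random experiment followed by a colouring in [1]. The second consists of designs that treat each undirected component separately. Both classes need $\log n-O(\log\log n)$ bits to achieve $O(\log\log n)$ experiments.

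The cooperation between our designs resembles that between players in hat guessing games [10]. Using the input as a substitute for random bits is also familiar from Goldreich and Wigderson [11], whose algorithms may err on a few inputs. Our guarantees hold on every input. They concern only the numbers of experiments and random bits: we do not claim that the designs run in polynomial time, and we have not optimized the constants.

## 2 Background

We work in the model of [1], which assumes faithfulness, causal sufficiency and error-free experiments. Throughout, $n\ge4$ and the vertices have a fixed numbering.

### 2.1 Experiments and Designs

The designer is given the essential graph $\mathcal E$. Let $\mathcal U$ be the graph on $V$ formed by its undirected edges, and let $\omega=\omega(\mathcal U)$. The graph $\mathcal U$ is chordal [12]. An *experiment* is a set $S\subseteq V$. It reveals the orientation of every edge with exactly one end in $S$. We say that $S$ *splits* a set $X$ if both $X\cap S$ and $X\setminus S$ are non-empty.

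A *deterministic design* $D$ chooses each experiment from $\mathcal E$ and the earlier outcomes, and it may stop only when $G$ is determined. Let $T(D,G)$ be the number of experiments it performs. A designer who tosses at most $b$ fair coins may as well toss them at the start. So the optimal cost with $b$ bits is
$$\operatorname{val}_b(\mathcal E)=\min_{D_1,\dots,D_{2^b}}\ \max_G\ \frac1{2^b}\sum_{j=1}^{2^b}T(D_j,G),$$
where $G$ ranges over the causal graphs with essential graph $\mathcal E$. The two ends of the trade-off are known.

**Theorem 2.1.** [3] *For every essential graph, $\operatorname{val}_0(\mathcal E)=\lceil\log\omega\rceil$.* □

**Theorem 2.2.** [1] *With unlimited randomness, $O(\log\log n)$ experiments suffice in expectation. There are $n$-vertex essential graphs on which every randomized design has worst-case expected cost $\Omega(\log\log n)$.* □

To *apply a colouring* of $V$ with at most $2^a$ colours means to perform $a$ experiments, the $i$th consisting of the vertices whose colour has $i$th bit equal to 1. Any two vertices of different colours are then split by some experiment.

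### 2.2 From Causal Graphs to Orderings

We first reduce the problem to that of finding one linear order. The tool is the following separator theorem, which was used for causal discovery by Choo, Shiragur and Bhattacharyya [13].

**Theorem 2.3.** [14] *Every chordal graph on $N$ vertices has a clique whose removal leaves components with at most $N/2$ vertices each.* □

Remove such a clique from each component of $\mathcal U$, and give its vertices level 0. Repeat in each remaining component to define level 1, and so on. This partitions $V$ into non-empty cliques $Q_1,Q_2,\dots$, using at most $\log n+1$ levels. Adjacent vertices of $\mathcal U$ with the same level belong to the same $Q_i$.

The graph $G$ orders each $Q_i$ linearly. Let $x=(x_1,\dots,x_n)$ list $Q_1$ in this order, then $Q_2$, and so on. We call $x$ the *hidden ordering*. It need not be a topological ordering of $G$.

**Lemma 2.4.** *An experiment $S$ reveals, for all $u\in S$ and $v\notin S$, which of $u,v$ comes first in $x$. Once $x$ is known, $\lceil\log(\log n+1)\rceil$ further experiments determine $G$.*

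*Proof.* If $u$ and $v$ lie in the same $Q_i$, the experiment orients the edge between them. Otherwise their order in $x$ is known in advance. Knowing $x$ orients all edges inside the cliques $Q_i$. Every other edge of $\mathcal U$ joins different levels, so it suffices to apply the colouring by levels. □

### 2.3 Runs

A *gap* is a pair of consecutive positions $(p,p+1)$. A collection of experiments *cuts* this gap if one of them splits $\{x_p,x_{p+1}\}$. The cut gaps divide $x$ into segments called *runs*. The next lemma is the acyclicity argument of [1].

**Lemma 2.5.** *The outcomes of a collection of experiments determine the vertex sets of its runs and the order of these runs. In particular, they determine which gaps are cut.*

*Proof.* Let $u$ precede $v$. They lie in different runs if and only if some experiment $S$ splits the segment from $u$ to $v$. This happens if and only if either $S$ splits $\{u,v\}$, or some vertex on the opposite side of $S$ from both lies between them. Both events are visible in the outcome of $S$, and each shows that $u$ precedes $v$. □

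## 3 Experimental Design with Few Random Bits

Theorem 2.1 lets the adversary hold up any one design for $\lceil\log\omega\rceil$ experiments. We construct a list of designs for which this is essentially the total delay it can inflict on all of them together. Write $(y)_+=\max(y,0)$ and $\lambda=\lceil\log n\rceil$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every essential graph $\mathcal E$ and every $\varepsilon\in(0,1]$, there are deterministic designs $D_1,\dots,D_\lambda$ such that every causal graph $G$ with essential graph $\mathcal E$ satisfies*
$$\sum_{j=1}^{\lambda}\bigl(T(D_j,G)-C\varepsilon^{-2}\log\log n\bigr)_+\ \le\ (1+\varepsilon)\lceil\log\omega\rceil .$$

The proof occupies Sections 3.1–3.4. It uses three lengths,
$$k=6\lambda,\qquad L=25\lambda^3,\qquad M=(4\lambda+1)L,$$
and four further parameters,
$$\kappa=\lceil\log M\rceil+2,\qquad t=1+\lceil2/\varepsilon\rceil,\qquad q=t\kappa,\qquad d=\bigl\lfloor\lceil\log\omega\rceil/q\bigr\rfloor.$$
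Note that $\kappa=O(\log\log n)$. We may assume that $n\ge M$, since otherwise $n$ is bounded by an absolute constant and Theorem 2.1 suffices.

### 3.1 Windows and Reports

Each design has its own fixed sequence of colourings, chosen so that different designs learn different things. We use the Taylor-coefficient codes of Rosenbloom and Tsfasman [15].

Label each vertex of $Q_i$ by the parity of $i$ together with the vertex's rank in $Q_i$ under the fixed numbering. There are at most $2\omega$ labels, and consecutive vertices of $x$ always have different labels.

Let $\mathbb F$ be the field with $2^q$ elements. It has $2^{q(d+1)}\ge2\omega$ polynomials of degree at most $d$. Assign distinct such polynomials to the labels, and let $f_v(z)$ be the polynomial of the label of $v$. As $2^q\ge M\ge\lambda$, we may fix distinct $\alpha_1,\dots,\alpha_\lambda\in\mathbb F$. For $1\le j\le\lambda$ and $1\le r\le d+1$, define the colouring
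$$c_{j,r}(v)=\text{the coefficient of }(z-\alpha_j)^{r-1}\text{ in the expansion of }f_v\text{ about }\alpha_j .$$

**Lemma 3.2.** *Let $r_1,\dots,r_\lambda\in\{0,\dots,d+1\}$ have sum greater than $d$. Then every gap is cut by some $c_{j,r}$ with $r\le r_j$.*

*Proof.* Suppose consecutive vertices $u,v$ agree in all these colourings. Then $f_u-f_v$ is a non-zero polynomial of degree at most $d$ that is divisible by $\prod_j(z-\alpha_j)^{r_j}$. This is impossible. □

Let $W=\lfloor n/L\rfloor$. For $1\le w\le W$, *window* $w$ consists of the positions $(w-1)L+1,\dots,wL$. It has $L-1$ internal gaps. Let $X_w$ be the set of vertices in these positions. An experiment splits the window if it splits $X_w$.

Let $\Sigma$ be the alphabet consisting of the $k$-subsets of $V$ and a blank symbol $\bot$. Then $|\Sigma|\le n^k\le2^{6\lambda^2}$.

The *report* $\sigma_{j,r}\in\Sigma^W$ has one letter per window. Consider the internal gaps of window $w$ that are cut by $c_{j,1},\dots,c_{j,r}$.

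- If there are at most $k$ of them, then $\sigma_{j,r}(w)=\bot$.
- Otherwise at least $k$ vertices lie between the first and the last of them. Then $\sigma_{j,r}(w)$ consists of the $k$ lowest-numbered of these vertices.

Reports are functions of $x$, so they are defined whichever design is being run.

**Lemma 3.3.** *Reports have the following properties.*

1. *The letter $\sigma_{j,r}(w)$ is determined by the sequence of vertices in window $w$. If it is not blank, it is a subset of $X_w$.*
2. *The whole of $\sigma_{j,r}$ can be computed after applying $c_{j,1},\dots,c_{j,r}$.*
3. *If $J\subseteq\{1,\dots,\lambda\}$ and a window $w$ has $\sigma_{j,r_j}(w)=\bot$ for all $j\in J$, then $\sum_{j\in J}r_j\le d$.*

*Proof.* Part 1 is immediate. Part 2 follows from Lemma 2.5, since the vertices between two cut gaps form a union of runs. For part 3, the colourings concerned cut at most $\lambda k<L-1$ internal gaps of $w$. Some gap is therefore uncut, and Lemma 3.2 applies. □

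### 3.2 Encoding a Report as an Experiment

A letter takes $O(\lambda^2)$ bits to describe, whereas leaving a window unsplit imposes $\Theta(\lambda^3)$ binary constraints on an experiment. So one unsplit window can pay for many missing letters. We make this precise by a random coding argument of the kind used for list decoding [16].

**Lemma 3.4.** *There is a map $g$ from $\Sigma^W$ to the subsets of $V$ with the following property. For every ordering $x$ of $V$, every non-empty set $Y$ of windows and every $\tau\in\Sigma^W$, fewer than $n^2$ words $\sigma\in\Sigma^W$ satisfy both of these conditions:*

*(a) $\sigma$ agrees with $\tau$ outside $Y$;*

*(b) $g(\sigma)$ leaves at least $|Y|/(4\lambda)$ windows of $x$ unsplit.*

*Proof.* Choose the sets $g(\sigma)$ independently and uniformly at random. Fix $x,Y,\tau$, and let $a=\lceil|Y|/(4\lambda)\rceil\ge1$. The number of words satisfying (a) is
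$$N=|\Sigma|^{|Y|}\le2^{24\lambda^3a}.$$
The sets $X_w$ are disjoint, and each is unsplit with probability $2^{1-L}$. Hence a given word satisfies (b) with probability
$$p\le W^a2^{(1-L)a}\le2^{(\lambda+1-25\lambda^3)a}.$$
It follows that $Np\le\frac12$. By independence, the probability that at least $n^2$ words satisfy both conditions is at most $(Np)^{n^2}\le2^{-n^2}$.

Since $6\lambda^2W\le n$, the number of triples $(x,Y,\tau)$ is at most
$$n!\,2^W|\Sigma|^W\le2^{n\log n+2n}<2^{n^2}.$$
A union bound completes the proof. □

We fix one such map, say the lexicographically first. It depends only on $n$, is known to the adversary, and costs the designer no random bits.

### 3.3 The Designs

From now on, the runs of a design are those defined by all the experiments it has performed so far. A window is *intact* if it lies inside one run. It is *sorted* if each of its vertices is a run by itself. By Lemma 2.5, a design knows which windows are sorted, and it knows the sequence of vertices in each sorted window.

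Design $D_j$ works in stages $r=1,2,\dots$. Stage $r$ has four steps.

1. **Survey.** Apply $c_{j,r}$ and compute $\sigma_{j,r}$.
2. **Send.** Perform the experiment $g(\sigma_{j,r})$.
3. **Sort.** Apply a colouring with at most $M$ colours that is injective on each run of at most $M$ vertices and constant on each longer run. If all runs are now singletons, then $x$ is known; finish using Lemma 2.4 and stop.
4. **Receive.** Let $Y$ be the set of windows that are not sorted. For all $1\le i\le\lambda$ and $1\le s\le d+1$, list the words $\sigma$ such that
   - $\sigma$ agrees with $\sigma_{i,s}$ on every sorted window, and
   - $g(\sigma)$ leaves at least $|Y|/(4\lambda)$ sorted windows unsplit.

   Perform one experiment that splits every non-blank letter of every listed word.

All free choices are made lexicographically. Let $H_j(r)$ be the set of intact windows, and $Y_j(r)$ the set of windows that are not sorted, just after the colouring in Step 3 of stage $r$. Then $H_j(r)\subseteq Y_j(r)$, and $H_j(r)$ can only shrink as $r$ grows.

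At that moment every run is either a singleton or has more than $M=(4\lambda+1)L$ vertices. A run of the second kind contains at least $4\lambda$ whole windows and meets at most two others. Every window of $Y_j(r)$ meets such a run. Consequently
$$|Y_j(r)\setminus H_j(r)|\le\frac{|H_j(r)|}{2\lambda},\tag{1}$$
and $H_j(r)$ is non-empty unless the design stops in stage $r$.

We must check that Step 4 is possible. The design can compute the lists, because Lemma 3.3(1) gives it the letters of every report on the sorted windows. As $Y\neq\emptyset$, Lemma 3.4 with $\tau=\sigma_{i,s}$ shows that each list has fewer than $n^2$ words. There are $\lambda(d+1)\le n^2$ lists, and each word has at most $n$ letters. So at most $n^5$ sets of size $k$ have to be split. We now use the argument of Erdős [17]. A uniformly random experiment fails to split a given $k$-set with probability $2^{1-k}\le2n^{-6}$, so some experiment splits them all.

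Each stage uses at most $q+1+\lceil\log M\rceil+1=q+\kappa$ experiments, apart from the final use of Lemma 2.4. By Lemma 3.2, every design stops by stage $d+1$.

### 3.4 Bounding the Total Delay

Fix $G$, and consider what each of the $\lambda$ designs would do on it. Let $R_j$ be the stage in which $D_j$ stops. The next lemma says that if $D_i$ is stuck on enough windows that $D_j$ has sorted, then $D_j$ benefits from the reports of $D_i$.

**Lemma 3.5.** *Let $1\le r\le s\le R_i$ and $1\le s'<R_j$. Suppose that*
$$|H_i(s)\setminus Y_j(s')|\ge\frac{|H_j(s')|}{2\lambda}.$$
*Then $\sigma_{i,r}(w)=\bot$ for every $w\in H_j(s'+1)$.*

*Proof.* Design $D_i$ performs $g(\sigma_{i,r})$ in stage $r$. So this experiment leaves every window of $H_i(s)$ unsplit. By (1) we have $|Y_j(s')|\le2|H_j(s')|$. The hypothesis therefore shows that at least $|Y_j(s')|/(4\lambda)$ of these unsplit windows are sorted for $D_j$ in stage $s'$.

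Thus $\sigma_{i,r}$ is one of the words that $D_j$ lists in that stage, and $D_j$ splits all its non-blank letters. A non-blank letter $\sigma_{i,r}(w)$ is a subset of $X_w$, so the window $w$ is no longer intact for $D_j$. □

We apply this repeatedly, each time to the design with the fewest intact windows.

**Lemma 3.6.** $\displaystyle\sum_{j=1}^\lambda(R_j-t)_+\le\frac{t}{t-1}\,d.$

*Proof.* Let $A=\{j:R_j>t\}$, and assume that $A\ne\emptyset$. For $j\in A$ put $r_j=R_j-t$. The *weight* of a set $J\subseteq A$ is $\sum_{j\in J}r_j$. We must bound the weight $\rho$ of $A$.

For each $j\in A$ we maintain a stage $s_j$ with $r_j\le s_j\le R_j$, and a set $P_j\subseteq A$. They satisfy the invariant
$$\sigma_{i,r_i}(w)=\bot\qquad\text{for all }i\in P_j\text{ and all }w\in H_j(s_j).\tag{2}$$
Initially $s_j=r_j$ and $P_j=\emptyset$. As long as $s_i<R_i$ for every $i\in A$, we make the following move.

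Abbreviate $H_i=H_i(s_i)$ and $Y_i=Y_i(s_i)$. Choose $j\in A$ minimizing $|H_j|$, and let $h=|H_j|$. Since $s_j<R_j$, we have $h\ge1$. Define
$$Z=\{i\in A:\ |H_i\setminus Y_j|\ge h/(2\lambda)\}.$$
For $i\in A\setminus Z$, the choice of $j$ and inequality (1) give
$$|H_i\cap H_j|\ \ge\ |H_i|-|H_i\setminus Y_j|-|Y_j\setminus H_j|\ >\ h-\frac h\lambda .$$
Each such $H_i$ therefore omits fewer than $h/\lambda$ windows of $H_j$. There are at most $\lambda$ indices $i$, so some window $w\in H_j$ belongs to $H_i$ for every $i\in A\setminus Z$.

For $i\in A\setminus Z$ we have $\sigma_{i,r_i}(w)=\bot$, because $w$ is still intact after $D_i$ has applied $c_{i,1},\dots,c_{i,r_i}$. For $i\in P_j$ the same holds by (2). By Lemma 3.3(3), the set $P_j\cup(A\setminus Z)$ has weight at most $d$. Its complement in $A$ is $Z\setminus P_j$, which thus has weight at least $\rho-d$.

To complete the move, replace $P_j$ by $P_j\cup Z$ and increase $s_j$ by one. Invariant (2) persists for the old members of $P_j$, since the set of intact windows only shrinks. It holds for the members of $Z$ by Lemma 3.5. The weight of $P_j$ has grown by at least $\rho-d$.

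The moves end when some $s_j$ reaches $R_j$. That index $j$ has then been chosen $t$ times, so $P_j$ has weight at least $t(\rho-d)$. Since $P_j\subseteq A$, we obtain $t(\rho-d)\le\rho$. This rearranges to the claim. □

*Proof of Theorem 3.1.* A stage costs at most $q+\kappa=(t+1)\kappa$ experiments, and the final use of Lemma 2.4 costs at most $\kappa$. Put
$$K=t(t+1)\kappa+\kappa=O(\varepsilon^{-2}\log\log n).$$
Then $T(D_j,G)-K\le(R_j-t)(t+1)\kappa$. By Lemma 3.6,
$$\sum_j\bigl(T(D_j,G)-K\bigr)_+\le(t+1)\kappa\cdot\frac{td}{t-1}=\frac{t+1}{t-1}\,qd\le(1+\varepsilon)\lceil\log\omega\rceil.\qquad\square$$

**Corollary 3.7.** *For every essential graph, every integer $b\ge0$ and every $\varepsilon\in(0,1]$,*
$$\operatorname{val}_b(\mathcal E)\le(1+\varepsilon)2^{-b}\lceil\log\omega\rceil+O(\varepsilon^{-2}\log\log n).$$

*Proof.* If $2^b\le\lambda$, choose uniformly among $D_1,\dots,D_{2^b}$ and apply Theorem 3.1. Otherwise use only $\lfloor\log\lambda\rfloor$ bits. The first term of the resulting bound is then at most 4, and is absorbed by the second. □

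### 3.5 A Matching Lower Bound

It turns out that the adversary loses little by simply guessing the designer's coins.

**Lemma 3.8.** *For every essential graph, $\operatorname{val}_b(\mathcal E)\ge2^{-b}\lceil\log\omega\rceil$.*

*Proof.* By Theorem 2.1, the first of the $2^b$ designs needs at least $\lceil\log\omega\rceil$ experiments on some causal graph. That design is used with probability $2^{-b}$. □

**Corollary 3.9.**

1. *If $2^{-b}\log\omega/\log\log n\to\infty$, then $\operatorname{val}_b(\mathcal E)=(1+o(1))2^{-b}\log\omega$.*
2. *Uniformly in $b$, the maximum of $\operatorname{val}_b$ over $n$-vertex essential graphs is $\Theta(2^{-b}\log n+\log\log n)$.*
3. *This maximum is $O(\log\log n)$ if and only if $b\ge\log\log n-\log\log\log n-O(1)$.*

*Proof.* For part 1, combine Lemma 3.8 with Corollary 3.7, taking $\varepsilon=(2^b\log\log n/\log\omega)^{1/3}$. The upper bound in part 2 is Corollary 3.7 with $\varepsilon=1$. The lower bound follows from Theorem 2.2 together with Lemma 3.8 applied to a clique. Part 3 follows from part 2. □

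The coins need not be fair. Suppose $D_j$ is chosen with probability $p_j$, and let $p=\max_jp_j$. Theorem 3.1 bounds the expected cost by $(1+\varepsilon)p\lceil\log\omega\rceil+O(\varepsilon^{-2}\log\log n)$. The proof of Lemma 3.8 shows that no list of designs, used with these probabilities, has worst-case cost below $p\lceil\log\omega\rceil$.

## 4 Two-Batch and Componentwise Designs

Our designs adapt repeatedly, and they use outcomes in one part of the graph to plan experiments in another. Giving up either feature, in the senses below, makes the attack of Section 1.1 succeed.

A deterministic design is *two-batch* if it performs a list of experiments fixed in advance, examines the outcomes, and then chooses a final list, which it performs in full. It is *componentwise* if, for each component of $\mathcal U$, the intersection of the $i$th experiment with that component depends only on $\mathcal E$, on $i$, and on the earlier outcomes within that component.

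**Theorem 4.1.** *Let $2^b\le n$ and $N=\lfloor n/2^b\rfloor$. In each of the following cases, there is a causal graph on which all of the designs $D_1,\dots,D_{2^b}$ perform at least $\log N$ experiments.*

*(a) The essential graph is a clique on $n$ vertices, and the designs are two-batch.*

*(b) The essential graph consists of $2^b$ disjoint cliques of size $N$ and possibly some isolated vertices, and the designs are componentwise.*

*Proof.* (a) Take disjoint sets $V_1,\dots,V_{2^b}$ of $N$ vertices each. Suppose the first batch of $D_j$ has $a_j$ experiments. Then some $K_j\subseteq V_j$ of size at least $N/2^{a_j}$ is split by none of them. Choose a causal order in which every $K_j$ occupies consecutive positions.

Suppose the second batch of $D_j$ on this order has fewer than $\log|K_j|$ experiments. Then some pair $u,v\in K_j$ is split by neither batch. Permute $K_j$ so that $u$ and $v$ become consecutive. This does not change the outcomes of the first batch, so the second batch is also unchanged. On the new order, exchanging $u$ and $v$ alters no outcome, so $D_j$ fails to determine the causal graph. This contradiction shows that $D_j$ performs at least $a_j+\log|K_j|\ge\log N$ experiments on the chosen order.

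(b) The behaviour of $D_j$ on the $j$th clique defines a deterministic design for that clique, independent of the orders of the other cliques. By Theorem 2.1, some order of the $j$th clique takes it at least $\log N$ experiments to determine. Use these orders for all $j$ simultaneously. □

For these two classes, then, $O(\log\log n)$ experiments require $\log n-O(\log\log n)$ random bits, against fewer than $\log\log n$ for unrestricted designs.

The difference is already visible with one coin and two disjoint cliques of size $n/2$. Componentwise designs need $\log n-1$ experiments, while the designs of Section 3 need only $(\frac12+o(1))\log n$ in expectation. The order of one clique places no constraint on the order of the other, yet an optimal designer must look at one clique when planning experiments on the other.
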